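\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\title{Counting Cuts: The Complexity of Serializability on Every Transaction Order under Non-Uniform ETH and SETH}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting Cuts}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Information systems~Database transaction processing}
\ccsdesc[500]{Theory of computation~Problems, reductions and completeness}
\keywords{Serializability, Snapshot Isolation, Partial Orders, Fine-Grained Complexity}

\newcommand{\Crule}{\textsf{C-rule}}
\newcommand{\Vrule}{\textsf{V-rule}}
\newcommand{\acq}{\mathit{acq}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\touch}{\mathit{touch}}
\newcommand{\opn}{\mathit{open}}
\newcommand{\cls}{\mathit{close}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

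\begin{document}
\maketitle

\begin{abstract}
A serializability checker usually knows part of the serial order in advance, from reads-from edges, sessions, or clocks. If this partial order $P$ has $N$ cuts (downward-closed sets), a search over the cuts decides serializability in time $N$ times a polynomial. We show that no shape of $P$ admits a much better algorithm, assuming non-uniform versions of the Exponential Time Hypothesis (ETH) and its strong form (SETH) that hold at all large input sizes.
Under the first, every checker for $P$, even one built for that single order, has size plus running time $N^{\Omega(1)}$. Serializability is therefore polynomial on a class of known orders if and only if the class has polynomially many cuts.
Under the second, the bound is $(N/n)^{1-\eps}/2^{O_\eps(k)}$ for every order with $n$ transactions and width $k$.
Both bounds hold for histories with $O(n)$ operations and extend to snapshot isolation and prefix consistency. They follow from an unconditional embedding of satisfiability into an arbitrary partial order.
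For histories of fixed width $k\ge2$, ordinary SETH implies that the optimal exponent is exactly $k$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A history of committed transactions is serializable if some serial order explains all of its reads. Deciding this is the central task in black-box testing of databases~\cite{Bisw2019,Tan2020,King2020}, and it is NP-complete~\cite{Papa1979}. A checker, however, seldom starts from nothing. A writer precedes its readers, a session runs its transactions in sequence, and clocks order transactions that are far apart. Together these facts form a partial order $P$ that the serial order must extend.

The standard way to use $P$ is \emph{cut search}: build the serial order one transaction at a time, remembering only the set placed so far. This takes polynomial time for a bounded number of sessions~\cite{Bisw2019}. Hoshino et al.~\cite{Hosh2026} split serializability into \Crule{}, which forces a partial order, and \Vrule{}, which adds disjunctions. They show that bounded width of the forced order suffices, and they observe that other ways of bounding concurrency restrain the disjunctions for the same reason. This raises the converse question. Which partial orders make serializability easy, and can any of them be exploited by a method better than cut search?

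Existing lower bounds~\cite{Math2020,Chin2020} do not answer this, because the reduction chooses the order. An answer must find hardness inside an order chosen by someone else. It is not enough to look for independent sessions inside that order, since they may account for only a fractional power of its cuts (\cref{ex:skew}).

We show that, under non-uniform ETH and SETH, the number of cuts governs the cost on \emph{every} order. The proof locates short runs of transactions that can carry almost all the information in a cut. It then uses \Vrule{} to make those runs deadlock whenever the assignment they carry falsifies a given formula.

Let $P$ have $n$ transactions, width $k$, and $N$ cuts. Our results are the following.
\begin{itemize}
\item \textbf{Embedding.} With no hypothesis, every $P$ can express a satisfiability search over $(N/n)^{1-\eps}/2^{O(k)}$ assignments, for formulas with boundedly many occurrences per variable (\cref{thm:embedding}).

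\item \textbf{Optimality.} Every checker for $P$ has size plus running time $N^{\Omega(1)}$ under non-uniform ETH, and at least $(N/n)^{1-\eps}/2^{O_\eps(k)}$ under non-uniform SETH (\cref{thm:main}). The first bound identifies all tractable classes of orders (\cref{cor:classes}). Histories may here contain reads-from edges outside $P$. If the forced order must equal $P$, the characterization holds for classes of logarithmic width (\cref{cor:exact}).

\item \textbf{Applications.} For fixed $k\ge2$, a history $h$ of width $k$ can be checked in time $O(|h|^k)$, but not in time $O(|h|^{k-\eps})$ unless ordinary SETH fails (\cref{thm:width}). Under the non-uniform hypotheses we also obtain bounds for real-time order, clock skew, snapshot isolation, and prefix consistency.
\end{itemize}

\cref{sec:background} fixes the model and the hypotheses. \cref{sec:optimality} states the main theorem and derives it from the embedding, which \cref{sec:layouts,sec:encoding} construct. \cref{sec:applications} treats particular orders and isolation levels. \cref{sec:related} discusses earlier work, and \cref{sec:conclusion} lists what remains open.

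\section{Background}
\label{sec:background}

We recall histories, cuts, and the search over cuts, and then state the complexity assumptions. Logarithms are binary.

\subsection{Histories and CV-Rules}

We use the model of~\cite{Hosh2026}. A \emph{history} $h$ has a set $T$ of $n\ge1$ transactions, each of which reads and writes each data item at most once. A further transaction $t_0$ writes every item and comes first in every order. Each read names its \emph{source}, another transaction that writes the item. The size $|h|$ counts the transactions in $T$ and their operations.

\begin{definition}[$P$-Serializability]
Let $P$ be a partial order on $T$. A history is \emph{$P$-serializable} if some total order $\prec$ extending $P$ satisfies the following whenever $t$ reads $x$ from $t'$.
\begin{itemize}
\item \Crule{}: $t'\prec t$.
\item \Vrule{}: every writer $t''\notin\{t,t'\}$ of $x$ has $t''\prec t'$ or $t\prec t''$.
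\end{itemize}
\end{definition}

Plain serializability is the case where $P$ orders nothing. The \emph{forced order} of $h$ is the transitive closure of its reads-from relation on $T$. We say that the reads of $h$ \emph{follow} $P$ if each source is $t_0$ or precedes its reader in $P$.

Two elementary facts will be used repeatedly. First, \emph{linking} $t$ to $t'$ means adding a fresh item that $t$ writes and $t'$ reads from $t$. This imposes $t\prec t'$ and nothing else. Second, a total order on a subset of $T$ that is consistent with $P$ extends to a total order on $T$ extending $P$. Indeed, by transitivity a cycle in the union of the two orders would shorten to a cycle within the subset. Transactions without operations can therefore be ignored.

\subsection{Cuts}

A \emph{cut} of $P$ is a downward-closed subset of $T$. Taking maximal elements is a bijection from cuts to antichains. We write
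\begin{itemize}
\item $k$ for the \emph{width} of $P$, the size of a largest antichain;
\item $N$ for the number of cuts;
\item $M$ for the largest number of antichains that contain one fixed transaction.
\end{itemize}
All antichains but one are nonempty, so $N/(2n)\le M\le N$. The width of a history is that of its forced order.

\begin{example}
\label{ex:skew}
Let $P_{k,L,s}$ consist of $k$ sessions of length $L\ge s$, where transaction $j$ of one session also precedes transaction $j'$ of any other when $j'\ge j+s$. This models clock skew $s$. An antichain picks at most one transaction per session from a window of $s$ indices, so $(s+1)^k\le N\le L(s+1)^k$.

The order $P_{2,s^2,s}$ has at least $s^3$ cuts. A chain in it has at most $s^2$ elements, and two mutually incomparable chains have fewer than $2s$ elements each. Now take $a$ copies of this order with no relations between them. The result has at least $s^{3a}$ cuts, while any suborder made of independent sessions has at most $(4s^2)^a$.
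\end{example}

\subsection{Cut Search}

The following algorithm is known in several forms~\cite{Gibb1997,Bisw2019,Math2020,Hosh2026}.

\begin{proposition}[Cut Search]
\label{prop:search}
Given $P$ and $h$, $P$-serializability is decidable in time $N\cdot|h|^{O(1)}$.
\end{proposition}

\begin{proof}
Call a read \emph{pending} at a cut $I$ if its source is in $I\cup\{t_0\}$ and its reader is not in $I$. Allow a step from $I$ to a cut $I\cup\{t\}$ if all reads of $t$ are pending at $I$, and $t$ writes no item on which another transaction has a pending read. These conditions are \Crule{} and \Vrule{}, respectively. It remains to test whether $T$ is reachable from $\emptyset$.
\end{proof}

\subsection{Complexity Hypotheses}

A statement about one finite order needs a non-uniform measure of cost. We use deterministic word-RAM programs that may contain arbitrary tables. The \emph{cost} of a program is its size plus its worst-case running time. Let $s_q(m)$ be the least cost of a program deciding satisfiability of $q$-CNF formulas on $m$ variables.
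\begin{itemize}
\item \textbf{Non-uniform ETH.} For some $\sigma\in(0,1)$, $s_3(m)\ge2^{\sigma m}$ for all large $m$.
\item \textbf{Non-uniform SETH.} For every $\sigma<1$ there is $q$ such that $s_q(m)\ge2^{\sigma m}$ for all large $m$.
\end{itemize}
These are stronger than the uniform hypotheses of~\cite{Impa2001a,Impa2001b}. We use them because a class of orders may be undecidable and may skip almost all sizes. \emph{Ordinary SETH} says that there is no $\sigma<1$ such that $q$-SAT has an $O(2^{\sigma m})$-time algorithm for every $q$.

A CNF formula is \emph{$\Delta$-sparse} if it has no empty clause and each variable occurs in at most $\Delta$ clauses.

\begin{theorem}[Sparsification~\cite{Impa2001b,Impa2001a}]
\label{thm:sparsification}
For all $q$ and $\delta>0$ there is $\Delta$ with the following property. In time $2^{\delta m}m^{O(1)}$, any $q$-CNF formula on $m$ variables can be rewritten as a disjunction of at most $2^{\delta m}$ $\Delta$-sparse formulas on the same variables.
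\end{theorem}

\section{Optimality of Cut Search}
\label{sec:optimality}

This section states the lower bounds and reduces them to one unconditional theorem.

\subsection{Main Theorem: Lower Bounds for Every Order}

\begin{definition}[Checking Cost]
The \emph{checking cost} $\tau(P)$ is the least cost of a program that decides $P$-serializability for all histories on $T$ with at most $4n$ operations. Every checker is charged at least $n+1$ for receiving its input.
\end{definition}

The program may depend on $P$ in any way. By \cref{prop:search}, $\tau(P)\le N\cdot (n+1)^{O(1)}$.

\begin{theorem}[Optimality]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item Under non-uniform ETH there is $c>0$ such that $\tau(P)\ge N^{c}$ for every partial order $P$.
\item Under non-uniform SETH, for every $\eps\in(0,1)$ there is $\gamma$ such that, for every partial order $P$,
\[
\tau(P)\;\ge\;M^{1-\eps}/\gamma^{k}\;\ge\;(N/n)^{1-\eps}/(2\gamma)^{k}.
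\]
\end{enumerate}
\end{theorem}

The first bound has no loss in the width. The second has the best possible exponent of $N$. Both come from the next theorem, proved in \cref{sec:layouts,sec:encoding}.

\begin{theorem}[Embedding]
\label{thm:embedding}
For all $\Delta\ge1$ and $\eps>0$ there is $\gamma$ such that the following holds. For every partial order $P$ there are $m\ge0$ and $Y\subseteq\{0,1\}^m$ with
\[
M^{1-\eps}/\gamma^k\;\le\;|Y|\;\le\;2^m\;\le\;M,
\]
and a map from $\Delta$-sparse formulas $\varphi$ on $m$ variables to histories $h_\varphi$ on $T$, such that:
\begin{enumerate}
\item if $h_\varphi$ is $P$-serializable, then $\varphi$ is satisfiable;
\item if some $y\in Y$ satisfies $\varphi$, then $h_\varphi$ is $P$-serializable;
\item $h_\varphi$ has at most $2n$ operations, and its reads follow $P$;
\item $h_\varphi$ is computable in time $n\,(m+2)^{O(1)}$ from $\varphi$ and a table of size $O(n)$ that does not depend on $\varphi$.
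\end{enumerate}
\end{theorem}

\subsection{Proof from the Embedding}

\begin{lemma}
\label{lem:transfer}
Suppose that $0<\sigma<1$ and $s_q(m)\ge2^{\sigma m}$ for all large $m$. For every $\eps>0$ there is $\gamma\ge1$ such that every checker for every $P$ has cost at least $M^{\sigma-\eps}/\gamma^k$. This holds even if the checker is correct only on histories that have at most $2n$ operations and whose reads follow $P$.
\end{lemma}

\begin{proof}
Let the checker have cost $\tau$, and put $\delta=\eps/3$. Take $\Delta$ from \cref{thm:sparsification}. Apply \cref{thm:embedding} with $\Delta$ and $\delta$ to obtain $\gamma_0$, $m$, and $Y$. If $m=0$ then $M^{1-\delta}\le\gamma_0^k$, and if $n>M$ then $\tau>M$. So assume $m\ge1$ and $n\le M$.

A random translate $Y\oplus u$ contains a given point of $\{0,1\}^m$ with probability $|Y|/2^m$. Hence $\lceil(m+1)2^m/|Y|\rceil$ random translates miss fewer than one point in expectation. Fix that many translates covering the cube.

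To decide a $q$-CNF formula, sparsify it. For each resulting $\psi$ and each translate $u$, form $\varphi(y)=\psi(y\oplus u)$ by flipping signs, and run the checker on $h_\varphi$. By properties 1 and 2, some run accepts exactly when the input is satisfiable. Since $m$ and $\log n$ are at most $\log M$,
\[
s_q(m)\;\le\;2^{\delta m}\cdot\frac{2^m}{|Y|}\cdot\tau\cdot(2+\log M)^{O(1)}.
\]
The last factor is $O(M^\delta)$, and $s_q(m)=\Omega(2^{\sigma m})$ for all $m\ge1$. Using $2^m\le M$,
\[
\tau\;=\;\Omega\bigl(|Y|\,M^{-(1-\sigma+\delta)}M^{-\delta}\bigr)\;=\;\Omega\bigl(M^{\sigma-3\delta}/\gamma_0^k\bigr).
\]
The hidden constant does not depend on $P$. Since $k\ge1$, it can be absorbed into $\gamma$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
Part 2 is \cref{lem:transfer} with $\sigma=1-\eps/2$ and error $\eps/2$.

For part 1, the lemma gives $\gamma$ with $M^{\sigma/2}\le\gamma^k\tau(P)$ for every $P$. We remove the factor $\gamma^k$ by showing that large width is itself expensive. Fix an integer $L$ with $(L+1)^{\sigma/2}\ge2\gamma$, and put $a=\lfloor(k-1)/L\rfloor$. From an antichain of size $k$, pick one transaction and $a$ further disjoint groups of $L$ transactions. Let $P'$ be the order on the picked transactions that makes each group a chain and has no other relations. It has width $a+1$, and its isolated transaction lies in $(L+1)^a$ antichains. By the lemma, checking $P'$ costs at least $2^a/\gamma$.

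A checker for $P$ yields a checker for $P'$: link consecutive transactions in each group, and give the unpicked transactions no operations. This adds at most $2n$ operations and $O(n)$ cost. Thus $2^a/\gamma\le\tau(P)+O(n)$. Since $\tau(P)\ge n+1\ge2$, we get $2^k\le\tau(P)^{O(1)}$. It follows that $M\le\tau(P)^{O(1)}$, and so $N\le2nM\le\tau(P)^{O(1)}$.
\end{proof}

\subsection{Tractable Classes}

\begin{corollary}
\label{cor:classes}
Assume non-uniform ETH. Let $\mathcal P$ be any class of partial orders and $\kappa\colon\mathcal P\to\mathbb N$ any parameter.
\begin{enumerate}
\item $P$-serializability for $P\in\mathcal P$ is decidable in polynomial time if and only if $N$ is polynomially bounded in $n$ on $\mathcal P$.
\item It is decidable in time $f(\kappa(P))\,|h|^{O(1)}$ for some function $f$ if and only if $N\le g(\kappa(P))\,n^{O(1)}$ on $\mathcal P$ for some function $g$.
\end{enumerate}
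\end{corollary}

\begin{proof}
Sufficiency is \cref{prop:search}. For necessity, store $P$ in the algorithm's table and apply $N\le\tau(P)^{1/c}$.
\end{proof}

Thus any measure of concurrency that depends only on the known order, and makes serializability tractable, already makes cut search efficient. One can also ask about histories whose forced order is \emph{exactly} $P$.

\begin{corollary}
\label{cor:exact}
Assume non-uniform ETH, and let $\mathcal P$ be a class of orders of width $O(\log n)$. Serializability of histories whose forced order belongs to $\mathcal P$ is decidable in polynomial time if and only if $N$ is polynomially bounded in $n$ on $\mathcal P$.
\end{corollary}

\begin{proof}
For sufficiency, run cut search on the forced order. For necessity, take a history whose reads follow $P$ and link every covering pair of $P$. The result has forced order $P$, and it is serializable exactly when the original is $P$-serializable. So \cref{lem:transfer} gives $M^{\sigma/2}\le\gamma^k(n+1)^{O(1)}$, which is polynomial in $n$.
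\end{proof}

\begin{remark}[The width factor]
\label{rem:width-factor}
There are at most $nk$ covering pairs, so the same argument transfers part 2 of \cref{thm:main} to histories with forced order exactly $P$ and $O(nk)$ operations. In that setting a loss exponential in $k$ is unavoidable. If the forced order is an antichain, then $N=2^n$. But every read is then from $t_0$, so \Vrule{} has no real disjunctions and reduces to an acyclicity test.
\end{remark}

\section{Layouts in Arbitrary Orders}
\label{sec:layouts}

This section contains the order-theoretic half of the embedding. It makes no reference to reads or writes.

\subsection{Definition}

\begin{definition}[Layout]
Let $\beta\ge1$. A \emph{$\beta$-layout} in $P$ consists of:
\begin{itemize}
\item a transaction $z$, the \emph{pivot};
\item disjoint chains $C_i$ for $i\in J$, the \emph{threads}, whose elements are incomparable with $z$;
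\item an integer $m_i\ge1$ for each thread, with sum $m$;
\item in each $C_i$, a nonempty family of disjoint intervals, the \emph{blocks}, each having at least $\beta m_i$ elements and a \emph{label} in $\{0,1\}^{m_i}$.
\end{itemize}
A string $y=(y_i)_{i\in J}\in\{0,1\}^m$ is \emph{schedulable} if one can select a block $B_i$ with label $y_i$ in each thread, and arrange all other blocks in two lists, so that every order of the following form is consistent with $P$: the first list, one block after another; then any interleaving of $z$ and the selected blocks; then the second list, one block after another.
\end{definition}

The selected blocks can run concurrently, while every other block runs alone. Long blocks leave room to test a formula, but lengthening them reduces the number of available selections. The next theorem shows that the reduction can be kept small.

\begin{theorem}[Layout]
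\label{thm:layout}
For all $\beta\ge1$ and $\eps>0$ there is $\gamma$ such that every partial order has a $\beta$-layout with $2^m\le M$ and at least $M^{1-\eps}/\gamma^k$ schedulable strings.
\end{theorem}

Choose a pivot $z$ that lies in $M$ antichains. Let $Q$ be the suborder of the other transactions that are incomparable with $z$. Then $Q$ has exactly $M$ cuts, and for the rest of this section ``cut'' refers to $Q$. By Dilworth's theorem~\cite{Dilw1950}, an order of width at most $k$ is a disjoint union of $k$ chains, some possibly empty. Fix such chains $C_1,\dots,C_k$ for $Q$.

\subsection{Atoms}

Give each chain a \emph{level} $\ell_i\ge0$. For a cut $I$, let
\[
\K(I,\ell)=\bigl\{\,I'\text{ a cut}\;:\;|I'\cap C_i|\equiv|I\cap C_i|\pmod{2^{\ell_i}}\text{ for all }i\,\bigr\}.
\]
This family is closed under union and intersection, because these operations take the maximum and minimum of the counts on each chain.

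Let $\K$ be such a family and $I\in\K$. An \emph{atom at $I$} is a difference $I'\setminus I$, where $I'$ is minimal among the members of $\K$ that strictly contain $I$. An \emph{atom of $\K$} is an atom at some member. The \emph{owner} of an atom is the chain of highest level that meets it, with ties broken by smallest index.

\begin{lemma}
\label{lem:atoms}
\leavevmode
\begin{enumerate}
\item Two atoms of $\K$ are equal or disjoint.
\item Elements of distinct atoms at the same cut are incomparable. In particular, no chain meets two such atoms.
\item A member of $\K$ is determined by the set of atoms at it.
\item An atom that meets $C_i$ does so in an interval of at least $2^{\ell_i}$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Call two elements equivalent if each member of $\K$ contains both or neither. An atom $I'\setminus I$ is a union of equivalence classes. If some $I''\in\K$ separated two of its elements, then $(I''\cup I)\cap I'$ would lie strictly between $I$ and $I'$. So an atom is a single class.

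(2) If $A\ne A'$ are atoms at $I$, then $I\cup A$ is a cut disjoint from $A'$. Hence no element of $A'$ lies below an element of $A$, and symmetrically.

(3) Suppose that $I$ and $I'$ have the same atoms and $I'\not\subseteq I$. Then $I\cup I'$ strictly contains $I$, so some atom at $I$ lies inside $I'$. But an atom at $I'$ is disjoint from $I'$. Hence $I'\subseteq I$, and by symmetry $I'=I$.

(4) The intersection is a difference of two prefixes of $C_i$ whose lengths are congruent modulo $2^{\ell_i}$.
\end{proof}

We write $\alpha_i(I)$ for the atom at $I$ owned by $C_i$, or $\bot$ if there is none. Two members of $\K$ \emph{agree on} a set $U$ of chains if they have the same $\alpha_i$ for all $i\in U$.

\subsection{Proof of the Layout Theorem}

We must decide how many bits each chain carries and how long its blocks are. The two choices depend on each other, since raising a level changes the atoms. We make them separately for each cut and then keep the most common outcome. The selection of the sets $U$ below adapts the density-restoring argument of communication complexity~\cite{Goos2016,Goos2017}.

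\subsubsection{Classifying a Cut}

Fix a cut $I$. The procedure maintains a family $\F$ containing $I$. Initially $\F$ consists of all cuts, and every chain is \emph{live} with level $0$. While a live chain remains, run the following phases for $p=0,1,\dots$. At the start of phase $p$, live chains have level $p$ and retired chains have lower levels.
\begin{enumerate}
\item Set $\K=\K(I,\ell)$ for the current levels, and replace $\F$ by $\F\cap\K$. Retire as \emph{idle} each live chain with $\alpha_i(I)=\bot$.
\item Run the \emph{steps} $c=0,1,\dots,\lfloor2^p/\beta\rfloor$. In step $c$, choose a largest set $U$ of live chains, possibly empty, such that at least a fraction $2^{-(c+1)|U|}$ of $\F$ agrees with $I$ on $U$. Break ties by a fixed rule. Retire each $i\in U$ with \emph{rate} $m_i=c$, and \emph{record} $\alpha_i(I)$. Keep in $\F$ only the cuts that agree with $I$ on $U$.
\item Raise the level of every chain that is still live to $p+1$.
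\end{enumerate}

\begin{lemma}[Density]
\label{lem:density}
At the start of step $c$, for every set $A$ of live chains, at most a fraction $2^{-c|A|}$ of $\F$ agrees with $I$ on $A$. The same holds after the last step of phase $p$, with $c=\lfloor2^p/\beta\rfloor+1$.
\end{lemma}

\begin{proof}
This is trivial if $c=0$ or $A=\emptyset$. Otherwise let $U$ be the set chosen in step $c-1$. A violation would make $U\cup A$ a larger valid choice in that step.
\end{proof}

Since $I\in\F$ and $|\F|\le M$, the fraction in the lemma is at least $1/M$. Taking $A$ to be all live chains at the end of the phase gives
\begin{equation}
\label{eq:survivors}
\#\{\text{chains that survive phase }p\}\;\le\;\min\{k,\;\beta\,2^{-p}\log M\}.
\end{equation}
In particular, the procedure terminates. The lemma also shows that step $c$ shrinks $\F$ by a factor of at least $2^{c|U|}$. Hence the rates and the final levels of the non-idle chains satisfy
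\begin{equation}
\label{eq:rates}
2^{\sum_i m_i}\le M\qquad\text{and}\qquad\beta m_i\le2^{\ell_i},
\end{equation}
where the second inequality comes from the range of $c$.

\begin{lemma}[Persistence]
\label{lem:persistence}
In the final family $\K$, the atoms at $I$ are exactly the recorded atoms. Each is owned by the chain that recorded it.
\end{lemma}

\begin{proof}
We show that, at the start and end of every phase, the recorded atoms are exactly the atoms at $I$ that meet no live chain. Initially both sets are empty.

At the start of a phase, each unrecorded atom at $I$ meets a live chain. It is therefore owned by a live chain, because live chains have the highest level. After the last step, each atom that is still unrecorded has a live owner, and each live chain owns such an atom. By \cref{lem:atoms}(2), no live chain meets a recorded atom.

It remains to consider the raising of levels. If a cut $I'\supseteq I$ differs from $I$ only on retired chains, then raising live levels does not affect whether $I'$ belongs to $\K$. The same is true of every cut between $I$ and $I'$. So the atoms at $I$ that meet no live chain are unchanged, and so are their owners. At termination no chain is live.
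\end{proof}

\subsubsection{Choosing a Pattern}

The \emph{pattern} of $I$ lists, for each chain, its final level $\ell_i$, the residue of $|I\cap C_i|$ modulo $2^{\ell_i}$, and its rate or the mark ``idle''. Fix an integer $p_0\ge0$ with $6\beta\,2^{-p_0}\le\eps$. Summing \eqref{eq:survivors} over all phases gives
\[
\sum_i\ell_i\;\le\;\Lambda:=p_0k+2^{1-p_0}\beta\log M.
\]
At most $2^{\Lambda+k}$ level vectors satisfy this bound. Given $\ell_i$, there are at most $2^{\ell_i}(2^{\ell_i}+2)\le3\cdot4^{\ell_i}$ choices for the other entries of chain $i$. So there are at most $6^k8^\Lambda$ patterns, and some pattern is shared by a set $X$ of cuts with
\begin{equation}
\label{eq:pattern}
|X|\;\ge\;M^{1-\eps}/(6\cdot8^{p_0})^k.
\end{equation}
The pattern determines the family $\K$ in every phase and the set $U$ in every step. From now on, $\K$ is the common final family and $R$ is the set of non-idle chains. For $A\subseteq R$, put $m(A)=\sum_{i\in A}m_i$.

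\begin{lemma}[Spread]
\label{lem:spread}
For all $I\in X$ and $A\subseteq R$, at most $2^{k+m(R\setminus A)}$ members of $X$ agree with $I$ on $A$.
\end{lemma}

\begin{proof}
By \cref{lem:persistence} and \cref{lem:atoms}(3), such a member $I'$ is determined by its recorded atoms, and those indexed by $A$ equal the ones recorded for $I$. Reveal the recorded atoms of $I'$ step by step.

Consider a step with rate $c$ and set $U$. The pattern and the atoms already revealed determine the current $\F$. Each possible tuple of atoms on $U$ is shared by at least a fraction $2^{-(c+1)|U|}$ of $\F$. All these tuples extend the same tuple on $A\cap U$. By \cref{lem:density}, applied to the run of any one remaining candidate $I'$, that tuple is shared by at most a fraction $2^{-c|A\cap U|}$ of $\F$. So the step has at most $2^{|U|+c|U\setminus A|}$ outcomes. Multiplying over all steps proves the claim.
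\end{proof}

\subsubsection{Labels and Blocks}

For each $i\in R$, give every atom of $\K$ owned by $C_i$ an independent uniform label in $\{0,1\}^{m_i}$. For $I\in X$, let $\lambda(I)$ list the labels of the atoms $\alpha_i(I)$, $i\in R$.

If $I$ and $I'$ agree on exactly the chains in $A$, then $\lambda(I)=\lambda(I')$ with probability $2^{-m(R\setminus A)}$. There are at most $2^k$ sets $A$. By \cref{lem:spread}, the expected number of ordered pairs in $X^2$ with equal labels is at most $4^k|X|$. Fix labels that attain this bound. The Cauchy--Schwarz inequality and \eqref{eq:pattern} give
\[
|\lambda(X)|\;\ge\;|X|/4^k\;\ge\;M^{1-\eps}/\gamma^k,\qquad\gamma=24\cdot8^{p_0}.
\]

Let the threads be the chains $i\in R$ with $m_i\ge1$. The blocks of thread $i$ are the intersections of $C_i$ with the atoms it owns, and they inherit the labels of those atoms. By \cref{lem:atoms}(1,4) and \eqref{eq:rates}, this is a $\beta$-layout with $2^m\le M$.

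Finally, we show that $\lambda(I)$ is schedulable for each $I\in X$. Let $I^+\in\K$ be the union of $I$ and all atoms at $I$. Take a maximal increasing sequence of members of $\K$ that passes through $I$ and $I^+$. Its successive differences are atoms. They cover the difference between the largest and smallest members of $\K$, so by \cref{lem:atoms}(1) they include every atom of $\K$.

The blocks in the differences up to $I$ form the first list, and those after $I^+$ form the second. The remaining blocks lie in atoms at $I$, one per thread, and carry the labels $\lambda(I)$. They are mutually incomparable by \cref{lem:atoms}(2), and $z$ is incomparable with all of $Q$. Since every set in the sequence is a cut, all the required orders are consistent with $P$. This proves \cref{thm:layout}.

\section{Encoding Formulas as Histories}
\label{sec:encoding}

We now prove \cref{thm:embedding}. Take a layout from \cref{thm:layout} with $\beta=3\Delta+2$, and let $Y$ be its set of schedulable strings. If $m=0$, the history without operations suffices, so assume $m\ge1$.

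By \Vrule{}, a write followed by a read from it acts like holding a lock: no other transaction may write the item in between. We use such locks twice. The pivot catches every thread in the middle of a block, and a falsified clause then leaves the caught blocks waiting for one another in a cycle.

\subsection{History Construction}

Assign $m_i$ of the variables of $\varphi$ to thread $i$, so that labels are partial assignments. Fix an order on the clauses. For a clause $c$, let $J_c$ be the set of threads that have a variable in $c$. Arrange $J_c$ in a cycle, and write $i^+$ for the successor of $i$ on it. For a block $B$ of thread $i$, let
\[
F(B)=\{\,c:\ i\in J_c\text{ and the label of }B\text{ makes no literal of }c\text{ true}\,\}.
\]
Discard $B$ if some $c\in F(B)$ has $J_c=\{i\}$, since its label alone falsifies $c$.

If a thread loses all its blocks, no member of $Y$ satisfies $\varphi$. We then output a fixed history that is not $P$-serializable. In one block, the first two transactions write an item, and the third reads it from the first.

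Otherwise, we use an item $u_{c,i}$ for each clause $c$ and $i\in J_c$, a \emph{gate} $g_i$ for each thread, and one more item $e$. A remaining block $B$ of thread $i$ performs the following operations, one per transaction, in chain order.
\begin{center}
\small
\begin{tabular}{lll}
\hline
Part & Transaction & Operation\\
\hline
for each $c\in F(B)$ & $\acq_c(B)$ & write $u_{c,i}$\\
\hline
once & $\opn(B)$ & read $g_i$ from $\cls(B')$\\
 & $\cls(B)$ & write $g_i$\\
\hline
for each $c\in F(B)$, in order & $\touch_c(B)$ & write $u_{c,i^+}$\\
 & $\rel_c(B)$ & read $u_{c,i}$ from $\acq_c(B)$\\
\hline
\end{tabular}
\end{center}
Here $B'$ is the previous remaining block of the thread. There are two exceptions: the first $\opn$ of a thread reads from $t_0$, and its last $\cls$ writes $e$ instead of $g_i$. The pivot $z$ writes every gate and reads $e$ from $t_0$. All other transactions have no operations.

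A block uses $3|F(B)|+2\le3\Delta m_i+2\le\beta m_i$ transactions, so the operations fit. The pivot has $|J|+1\le n$ operations, and every other transaction has at most one. Each source is $t_0$ or an earlier element of the reader's chain. The layout can be stored in $O(n)$ words, because a label is shorter than its block. This gives properties 3 and 4 of \cref{thm:embedding}.

\subsection{Soundness}

\begin{lemma}
\label{lem:soundness}
If $h_\varphi$ is $P$-serializable, then $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Let $\prec$ be a witnessing order. Since $z$ reads $e$ from $t_0$, it precedes the last $\cls$ of every thread. Let $B_i$ be the first block of thread $i$ with $z\prec\cls(B_i)$. The source of $\opn(B_i)$ precedes $z$, and $z$ writes $g_i$. So \Vrule{} gives
\[
\opn(B_i)\prec z\prec\cls(B_i).
\]

Suppose that the labels of these blocks together falsify a clause $c$. Then $c\in F(B_i)$ for all $i\in J_c$, and $|J_c|\ge2$ because these blocks were not discarded. For each $i\in J_c$ we have $\acq_c(B_{i^+})\prec z\prec\touch_c(B_i)$, and both outer transactions write $u_{c,i^+}$. By \Vrule{},
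\[
\rel_c(B_{i^+})\prec\touch_c(B_i)\prec\rel_c(B_i).
\]
Going around $J_c$ yields a cycle in $\prec$, a contradiction.
\end{proof}

\subsection{Completeness}

\begin{lemma}
\label{lem:completeness}
If some $y\in Y$ satisfies $\varphi$, then $h_\varphi$ is $P$-serializable.
\end{lemma}

\begin{proof}
Take the selected blocks $B_i$ and the two lists for $y$. No selected block was discarded. Run the first list, then a \emph{window}, and then the second list. The window runs the following parts of the selected blocks:
\begin{enumerate}
\item each block up to and including its $\opn$;
\item the pivot $z$, followed by each block's $\cls$;
\item the clauses, in order. For clause $c$, choose $j\in J_c$ with $c\notin F(B_j)$, which exists because $y$ satisfies $c$. Visit the other threads of $J_c$ backwards around the cycle, starting at the predecessor of $j$. At thread $i$, run $\touch_c(B_i)$ and $\rel_c(B_i)$ if $c\in F(B_i)$.
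\end{enumerate}
This order is consistent with $P$ because $y$ is schedulable. \Crule{} holds because the reads follow $P$. We check \Vrule{} for each kind of item.
\begin{itemize}
\item \textbf{Clause items.} Suppose that a block $B$ of thread $i$ reads $u_{c,i}$. Then $|J_c|\ge2$, so the only writer of this item in $B$ is the source. If $B$ is not selected, it runs alone and nothing interposes. If $B$ is selected, the only other possible writer in the window is the $\touch_c$ of the predecessor of $i$ in $J_c$. The backward traversal places it after $\rel_c(B)$.
\item \textbf{Gates.} No $\cls$ of thread $i$ lies between an $\opn$ of that thread and its source. The only other writer of $g_i$ in $T$ is $z$. It lies between $\opn(B_i)$ and $\cls(B_i)$, which is outside all these intervals.
\item \textbf{The item $e$.} The pivot precedes each $\cls(B_i)$, and hence the last $\cls$ of each thread.
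\qedhere
\end{itemize}
\end{proof}

This completes the proofs of \cref{thm:embedding,thm:main}.

\section{Applications}
\label{sec:applications}

We apply the construction to three settings: bounded width, orders obtained from clocks, and weaker isolation levels.

\subsection{Bounded Width}

Hoshino et al.\ check histories of fixed width $k$ over an item set $D$ in time $O(n^{k+1}|D|)$~\cite{Hosh2026}. For this problem we are free to choose the order. The layout becomes explicit, so ordinary SETH suffices, and the pivot no longer needs a chain of its own.

\begin{theorem}[Exact Exponent]
\label{thm:width}
Fix $k\ge2$. Serializability of histories of width at most $k$ is decidable in time $O(|h|^k)$. Under ordinary SETH, it is not decidable in time $O(|h|^{k-\eps})$ for any $\eps>0$.
\end{theorem}

\subsubsection{Upper Bound}

This is a careful implementation of cut search, as in~\cite{Math2020}. Compute the forced order in time $O(|h|^2)$. Partition it into $k$ chains, by two-colouring the incomparability graph if $k=2$ and by bipartite matching otherwise. Both take $O(|h|^k)$ time.

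For every chain prefix and item $x$, tabulate the number of reads of $x$ whose source is in the prefix, minus the number whose reader is in the prefix. The tables take $O(|h|^2)$ time. At any cut, the number of pending reads of $x$ is the sum of $k$ table entries and the number of reads of $x$ from $t_0$. A step that adds a transaction with $r$ operations can therefore be tested in time $O(r+1)$. Each transaction is next on its chain at no more than $(n+1)^{k-1}$ cuts, which gives the bound.

\subsubsection{Lower Bound}

Let $\varphi$ be $\Delta$-sparse. Split its $m$ variables evenly among $k$ threads. Give each thread one block for each assignment to its variables, and discard blocks as in \cref{sec:encoding}. If a thread becomes empty, $\varphi$ is unsatisfiable. Otherwise, remove $z$ and $e$ from that construction and make the following changes.
\begin{itemize}
\item \textbf{Threads $2,\dots,k$.} Add a transaction $t_{\mathrm{in}}$ at the front of thread 2 and a transaction $t_{\mathrm{out}}$ at its end. The former writes $g_2,\dots,g_k$ and a new item $a$. The first $\opn$ of each of these threads reads from $t_{\mathrm{in}}$, and the last $\cls$ now writes its gate. The transaction $t_{\mathrm{out}}$ reads each of these gates from its last $\cls$ and writes a new item $b$.
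\item \textbf{Thread 1.} In the $j$th block, replace $\opn$ and $\cls$ by one transaction $z_j$ that writes $g_2,\dots,g_k$. Put transactions $r_j(a),w_j(a)$ before the block and $r_j(b),w_j(b)$ after it, and call the whole sequence \emph{round} $j$. Here $w_j(\cdot)$ writes the item, and $r_j(\cdot)$ reads it from $w_{j-1}(\cdot)$, or from $t_0$ if $j=1$.
\item \textbf{Links.} Link $t_{\mathrm{in}}$ to the write of $a$ in the last round. Link consecutive transactions in each thread.
\end{itemize}
The resulting history has width at most $k$ and size $O(m\,2^{m/k})$.

Suppose that it is serializable. Let $j$ be the first round with $t_{\mathrm{in}}\prec w_j(a)$. \Vrule{} for $a$ gives $r_j(a)\prec t_{\mathrm{in}}$. The source of $r_j(b)$ precedes $r_j(a)$, and hence precedes $t_{\mathrm{out}}$. So \Vrule{} for $b$ gives $r_j(b)\prec t_{\mathrm{out}}$. Therefore
\[
t_{\mathrm{in}}\prec z_j\prec t_{\mathrm{out}}.
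\]
For each $i\ge2$, \Vrule{} for the read of $g_i$ by $t_{\mathrm{out}}$ now puts $z_j$ before the last $\cls$ of thread $i$. The proof of \cref{lem:soundness} applies with pivot $z_j$ and the $j$th block of thread 1. Thus $\varphi$ is satisfiable.

Conversely, a satisfying assignment selects one block per thread. Let the block of thread 1 be in round $j$, and run the following in sequence:
\begin{enumerate}
\item the rounds before $j$, followed by $r_j(a)$, $t_{\mathrm{in}}$, $w_j(a)$;
\item the earlier blocks of threads $2,\dots,k$, one at a time;
\item the window of \cref{lem:completeness}, with pivot $z_j$;
\item the later blocks of threads $2,\dots,k$, one at a time;
\item $r_j(b)$, $t_{\mathrm{out}}$, $w_j(b)$, followed by the remaining rounds.
\end{enumerate}
Every source precedes its reader. Neither $t_{\mathrm{in}}$ nor $t_{\mathrm{out}}$ interposes in a read of the item $a$ or $b$ that it writes. Every pivot other than $z_j$ precedes $t_{\mathrm{in}}$ or follows $t_{\mathrm{out}}$, so it does not affect the gate reads. The other checks are those of \cref{lem:completeness}.

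Finally, assume an $O(|h|^{k-\eps})$-time algorithm, where we may take $\eps\le1$. With $\delta=\eps/(2k)$, \cref{thm:sparsification} then solves $q$-SAT in time $2^{(1-\eps/(2k))m}m^{O(1)}$ for every $q$. This contradicts SETH and proves \cref{thm:width}.

\subsection{Real Time and Clock Skew}

Suppose that each transaction occupies a time interval, and that $P$ orders disjoint intervals. All members of an antichain are active when the last of them starts. Hence $2^k\le N\le n2^k$. Under non-uniform ETH, \emph{every} real-time order of width $k$ therefore has checking cost between $2^{\Omega(k)}$ and $2^k(n+1)^{O(1)}$.

With $k$ sessions and skew $s$, the order $P_{k,L,s}$ of \cref{ex:skew} has $M\ge(s+1)^{k-1}$. Under non-uniform SETH,
\[
(s+1)^{(1-\eps)(k-1)}/\gamma^k\;\le\;\tau(P_{k,L,s})\;\le\;(s+1)^k(n+1)^{O(1)}.
\]
The clock uncertainty, measured in transactions per session, thus enters the base of the exponential.

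\subsection{Snapshot Isolation and Prefix Consistency}

We use the operational form of these levels; see~\cite{Cero2015,Bisw2019} for axiomatic ones. Give each transaction a start event and a later commit event. A history is \emph{prefix consistent} with respect to $P$ if the events can be totally ordered so that:
\begin{itemize}
\item $t$ commits before $t'$ starts whenever $t=t_0$ or $t$ precedes $t'$ in $P$;
\item the source of each read is the last writer of the item to commit before the reader starts.
\end{itemize}
\emph{Snapshot isolation} also forbids two writers of one item from overlapping. Every $P$-serializable history satisfies both levels.

\begin{theorem}
Under the respective hypotheses, both bounds of \cref{thm:main} hold for every isolation level that contains $P$-serializability and is contained in prefix consistency. Snapshot isolation and prefix consistency are decidable in time $2^kN\cdot|h|^{O(1)}\le N^2\cdot|h|^{O(1)}$.
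\end{theorem}

\begin{proof}
Modify $h_\varphi$ so that $z$ writes $e$ instead of reading it, and each last $\cls$ reads $e$ from $z$ instead of writing it. This imposes the same constraints as before, so \cref{lem:soundness,lem:completeness} still hold. Now every transaction is read-only or write-only.

Such a history is $P$-serializable whenever it is prefix consistent. To see this, place each read-only transaction at its start and each other transaction at its commit. This preserves $P$ and the source of every read. All the levels in question therefore agree on the modified histories, which still have at most $2n$ operations. The proof of \cref{lem:transfer} applies to any checker that is correct on them.

In the proof of \cref{thm:main}(1), a link from $t$ to $t'$ forces $t$ to commit before $t'$ starts, just as a pair of $P'$ does. Hence a linked history is $P$-serializable if the original is $P'$-serializable, and it is not prefix consistent otherwise. That proof applies as well.

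For the upper bound, search over pairs $(I,A)$, where $I$ is the cut of committed transactions and $A$ is the set of those started but not committed. The members of $A$ are minimal outside $I$, so there are at most $2^kN$ pairs. A transaction may start once its sources and $P$-predecessors have committed. It may commit unless it writes an item that some unstarted transaction reads from an already committed source. For snapshot isolation, also exclude pairs in which $A$ contains two writers of one item.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Complexity of Consistency Checking}

Papadimitriou~\cite{Papa1979} proved that serializability is NP-complete. Gibbons and Korach~\cite{Gibb1997} proved the same for sequential consistency with a known reads-from relation, and used a search over frontiers for restricted cases. Biswas and Enea~\cite{Bisw2019} obtained polynomial algorithms for serializability, snapshot isolation, and prefix consistency with a bounded number of sessions. Hoshino et al.~\cite{Hosh2026} replaced the session count by the width of the forced order. Their separation of that order from the disjunctive constraints suggested fixing the first and varying the second, as we do here.

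The closest lower bounds are due to Mathur, Pavlogiannis, and Viswanathan~\cite{Math2020}. They search over order ideals, prove W[1]-hardness in the number of threads, and give a conditional quadratic lower bound for race prediction on two threads. The view of a write and its read as a critical section appears in their work and in~\cite{Gibb1997}. Chini and Saivasan~\cite{Chin2020} give algorithms exponential in the number of writes, with ETH lower bounds for several memory models. Recent lower bounds address bounded preemptions~\cite{Govi2026} and online monitoring of conflict serializability~\cite{Tunc2026}. In all these results the reduction chooses the thread structure, whereas \cref{thm:main} applies to each given order.

Practical checkers~\cite{Tan2020,King2020,Zhan2026} also exploit the operations themselves, for example when reads reveal the version order. Our bounds concern the worst history on a given order and do not limit such gains.

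\subsection{Structural Lower Bounds}

The form of our question follows work on constraint satisfaction. Grohe~\cite{Groh2007} characterized the tractable classes of constraint structures of bounded arity. Marx~\cite{Marx2010} showed under ETH that treewidth-based algorithms are optimal, up to a logarithmic factor in the exponent, on every recursively enumerable class of graphs. In \cref{thm:main}, $\log N$ plays the role of treewidth, and no logarithmic factor is lost.

\subsection{Techniques}

Listing the partial assignments to groups of variables is the standard route from SETH to polynomial lower bounds~\cite{Will2005,Patr2010}. The first three parts of \cref{lem:atoms} are elementary facts from Birkhoff's theory of rings of sets~\cite{Birk1937}. Fixing a maximal set of unusually predictable coordinates comes from lifting theorems~\cite{Goos2016,Goos2017}, and the collision count for the labels is a standard hashing argument. \cref{thm:layout} combines these tools with a repeated coarsening of the cut lattice, which gives each block a length at least proportional to the number of bits it carries.

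\section{Conclusion}
\label{sec:conclusion}

We embedded sparse satisfiability into serializability on an arbitrary partial order, using nearly all of its cuts up to factors $n$ and $2^{O(k)}$. Under non-uniform ETH, the number of cuts consequently determines the checking cost up to a polynomial. Under non-uniform SETH, cut search has the optimal exponent up to those factors. For fixed width $k\ge2$, ordinary SETH makes the exponent exactly $k$.

Three questions remain. We do not know whether the factor $\gamma^k$ is needed when reads may cross incomparable transactions. For forced orders of more than logarithmic width, \cref{rem:width-factor} shows that a finer invariant than $N$ is required. Finally, the hard histories use a number of data items that grows with $\log N$, and the cost on each order with a fixed number of items is open.

\end{document}
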